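# A Contrast Threshold for Uniqueness in Nonlinear Parameter Identification with Impulsive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L^1$ fitting with an $L^2$ penalty and bounds $0<a\le u\le b$ for recovering a potential, or a planar Robin coefficient, from one positive state. We ask whether outliers can produce more than one minimizer. The answer is governed by a quadratic form that depends on the coefficient, but not on the data, the regularization parameter or the Huber smoothing parameter. For a constant source, or an analogous uniform boundary flux, and $b/a\le 11$, there is exactly one stationary point for all data and all parameters. The number 11 cannot be replaced by 12. For these sources and $b/a>7+4\sqrt3$, uniqueness fails on every admissible domain: for each sufficiently small regularization parameter, suitably placed outliers on an arbitrarily small set create several global minimizers for a suitable true coefficient. For general bounded nonnegative sources, $7+4\sqrt3$ is the exact threshold in the limit of small coefficients.

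**Key words.** parameter identification, impulsive noise, $L^1$ data fitting, hidden convexity, second-order condition, nonuniqueness

**AMS subject classifications.** 35R30, 65J20, 49K20, 90C26

## 1. Introduction

The subject of this paper is the problem

$$
(\mathcal P_\beta)\qquad \min_{u\in U}\Big\{J(u)=\int_D|S(u)-y^\delta|_\beta+\alpha R(u)\Big\},\qquad R(u)=\tfrac12\|u\|_{L^2(\omega)}^2 .
$$

Here $S$ maps a coefficient $u$ of an elliptic equation, defined on $\omega$, to the observed state on $D$. The data $y^\delta\in L^\infty(D)$ contain outliers, $\alpha>0$, and

$$U=\{u\in L^2(\omega): a\le u\le b\},\qquad 0<a<b .$$

We call $\kappa=b/a$ the *contrast*. We set $|t|_0=|t|$. For $\beta>0$, $|t|_\beta$ is the Huber function, equal to $t^2/(2\beta)$ for $|t|\le\beta$ and to $|t|-\beta/2$ otherwise.

Clason and Jin [7] solved $(\mathcal P_\beta)$, with inactive constraints, by a semismooth Newton (SSN) method and continuation in $\beta$. They proved local superlinear convergence under the condition

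$$
\langle S''(u)(h,h),p\rangle+\alpha\|h\|^2\ge\gamma'\|h\|^2\quad\text{for all }h,\tag{1.1}
$$

where $u$ is the solution, $p$ is the dual variable and $\gamma'>0$. They justify (1.1) for large $\alpha$ or small $p$, and do not expect their bound to persist as $\beta\to0$. Their method computes stationary points, whereas the error estimates of [7, 12] concern global minimizers. Outliers make the residual large, so it is natural to ask: *can impulsive noise destroy (1.1), or create additional minimizers?*

We show that for two of the three model problems in [7], the left-hand side of (1.1) equals $\alpha Q_u(h)$, where the quadratic form $Q_u$ does not involve $\alpha$, $\beta$ or $y^\delta$. If $Q_u\ge0$ on $U$, every stationary point is a global minimizer. Otherwise arbitrarily few outliers can split the minimizer. We then determine the sign of $Q_u$ from the contrast.

The uniqueness results known to us for such functionals need data close to the attainable set [4, 5], or an adjoint state that is small in terms of $\alpha$ [1]. Other global approaches change the functional [16], treat finitely many unknowns with sufficiently many measurements [10], or include a global search [11]. For the potential problem, Kaltenbacher and Manns [14] recently constructed convex relaxations for use in branch-and-bound methods. Our uniqueness theorem concerns the unmodified functional in function space, and it restricts neither the residual nor $\alpha$.

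In the opposite direction, Pighin [19] constructed targets with several optimal controls for semilinear equations. Christof and Hafemeyer [6] proved nonuniqueness for general nonaffine maps. Their argument varies both the target and the center of the penalty, and it excludes $L^1$ norms. Here the penalty is fixed, and the data are exact outside a set of prescribed small measure.

Several ingredients have precedents. That a known sign of the state makes the set of states of a bilinear problem convex was observed by Angeris, Vučković and Boyd [2]; see also [9]. The remaining difficulty is that $R$ is in general not convex in the state. Rewriting the curvature term through the bilinear structure is in the spirit of Ito and Jin [13]. The fixed point argument in section 3 is modeled on the theory of Chebyshev sets [15, 6]. The lower bounds in section 4 subtract an integral of known sign, as in the translation method for composites [17].

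Sections 1.1 and 1.2 give the setting and the main result. Section 2 introduces $Q_u$ and proves uniqueness when it is coercive. Section 3 treats the indefinite case, and section 4 establishes the contrast bounds. Routine verifications are collected in two appendices.

### 1.1. Model problems

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain with boundary $\Gamma$.

*Inverse potential problem.* Here $\omega=D=\Omega$, and the state solves $-\Delta y+uy=f$ in $\Omega$ with $\partial_ny=0$ on $\Gamma$.

*Inverse Robin coefficient problem.* Here $\Omega\subset\mathbb R^2$ is simply connected, and $\Gamma$ is split into parts $\omega=\Gamma_i$ and $D=\Gamma_c$ of positive length. The state is harmonic, with $\partial_ny=f$ on $\Gamma_c$ and $\partial_ny+uy=0$ on $\Gamma_i$.

In both cases $S(u)=y(u)|_D$, where $y=y(u)\in H^1(\Omega)$ solves

$$
B_u(y,v):=\int_\Omega\nabla y\cdot\nabla v+\int_\omega uyv=\int_Dfv\qquad\text{for all }v\in H^1(\Omega).
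$$

Throughout we assume

$$f\in L^\infty(D),\qquad f\ge0,\qquad m_0:=\operatorname{ess\,inf}_\omega y(b)>0 .$$

For $h\in L^2(\omega)$, the linearized state $z=z(u,h)$ is defined by

$$
B_u(z,v)=-\int_\omega h\,y(u)\,v\qquad\text{for all }v\in H^1(\Omega),\tag{1.2}
$$

and $S'(u)h=z|_D$. Unmarked norms and inner products are those of $L^2(\omega)$ or $L^2(D)$.

Let $w(u)$ solve $B_u(w,v)=\int_\omega v$ for all $v$. We call the source *uniform* if there is a constant $g>0$ such that $y(u)=g\,w(u)$ on $\omega$ for all $u\in U$. In the potential problem this means that $f$ is constant, as in both potential experiments of [7]. A Robin example is a rectangle with $\Gamma_i\subset\{x_2=0\}$ its bottom side, flux $g$ on the top and insulated lateral sides. There $y(u)=gx_2+gw(u)$.

The following properties are checked in Appendix A.

**(A1)** We have $y(b)\le y(u)\le y(a)\in L^\infty(\Omega)$ and $1/\operatorname{ess\,sup}u\le w(u)\le1/a$. If $h$ is bounded, so is $z(u,h)$.

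**(A2)** If $u_n\rightharpoonup u$ in $U$, then $y(u_n)\to y(u)$ in $L^2(\omega)$ and in $L^2(D)$. Moreover, $S$ is injective.

**(A3)** Let $u\in U$, and let $I\subset\omega$ have positive measure. The functions $S'(u)h$, with $h$ bounded and zero outside $I$, are dense in $L^2(I)$ for the potential problem and in $L^2(D)$ for the Robin problem.

### 1.2. Noise model and main result

Fix $s_0>0$ and levels $y_{\min},y_{\max}$ such that

$$y_{\min}+s_0\le S(u)\le y_{\max}-s_0\qquad\text{for all }u\in U.$$

We call $y^\delta$ an *$\eta$-corruption* of $S(u^\dagger)$ if there is a set $E\subset D$ with $|E|\le\eta$ such that $y^\delta=S(u^\dagger)$ outside $E$ and $y^\delta\in\{y_{\min},y_{\max}\}$ on $E$. This is a deterministic form of salt-and-pepper noise.

We distinguish two kinds of behavior. Stationary points are defined in section 2.2; they include all local minimizers.

**(W)** There is $\gamma>0$ such that, for all $\alpha>0$, $\beta\ge0$ and $y^\delta\in L^\infty(D)$, problem $(\mathcal P_\beta)$ has exactly one stationary point $\bar u$, and
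$$J(u)\ge J(\bar u)+\frac{\alpha\gamma}{6}\|u-\bar u\|^2\qquad\text{for all }u\in U.$$

**(N)** For every $\eta>0$ there is $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ there are $u^\dagger\in U$ and an $\eta$-corruption of $S(u^\dagger)$ for which $(\mathcal P_0)$ has at least two global minimizers.

**Theorem 1.1.** *Let $\kappa_0=7+4\sqrt3\approx13.93$.*

(i) *If the source is uniform and $\kappa\le11$, both model problems satisfy* (W), *with an absolute constant $\gamma$.*

(ii) *If $\kappa\ge12$ and $d\ge2$, there is a Lipschitz domain on which the potential problem with $f=1$ satisfies* (N).

(iii) *If the source is uniform and $\kappa>\kappa_0$, both model problems satisfy* (N).

(iv) *Fix either model problem, its geometry, a bounded source $f\ge0$ with $f\ne0$, and $\kappa\neq\kappa_0$. For all sufficiently small $b$, property* (W) *holds if $\kappa<\kappa_0$, and* (N) *holds if $\kappa>\kappa_0$.*

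## 2. Convexity in the state variable

For $u\in U$ and $h\in L^2(\omega)$, define

$$
Q_u(h)=\int_\omega\big(h^2-2uh\zeta\big),\qquad \zeta=\frac{z(u,h)}{y(u)} .\tag{2.1}
$$

The map $(u,h)\mapsto Q_u(h)$ is continuous on $U\times L^2(\omega)$ in the $L^2$ topologies; see Appendix A.

### 2.1. Straight lines of states

The form $Q_u$ is the Hessian of the penalty when the state is the unknown.

**Lemma 2.1.** *Let $u\in U$, $h\in L^\infty(\omega)$, $y=y(u)$ and $z=z(u,h)$, and set*
$$u_t=u+\frac{thy}{y+tz}.$$

(i) *On any interval of $t$ on which $u_t\in U$ and $y+tz$ is bounded below on $\omega$ by a positive constant,*
$$y(u_t)=y+tz,\qquad \frac{d^2}{dt^2}R(u_t)=Q_{u_t}(\dot u_t),\qquad \dot u_t=\frac{hy^2}{(y+tz)^2}.$$

(ii) *If $\tilde u\in U$ and $h=(\tilde u-u)y(\tilde u)/y$, then $[0,1]$ is such an interval and $u_1=\tilde u$. In particular, $K=S(U)$ is convex and compact in $L^2(D)$.*

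*Proof.* Put $y_t=y+tz$. Then
$$u_ty_t=uy+t(uz+hy),$$
and (1.2) gives $y_t=y(u_t)$. Differentiating this identity yields $u_tz+\dot u_ty_t=uz+hy$, so $z(u_t,\dot u_t)=z$. A second differentiation yields $\ddot u_t=-2\dot u_tz/y_t$. Since the second derivative of $R(u_t)$ is $\int_\omega(\dot u_t^2+u_t\ddot u_t)$, part (i) follows.

In (ii), subtracting the two state equations shows that $z=y(\tilde u)-y$. Hence
$$u_t=u+(\tilde u-u)\frac{t\,y(\tilde u)}{(1-t)y+t\,y(\tilde u)}$$
lies pointwise between $u$ and $\tilde u$. Compactness of $K$ follows from (A2). ∎

### 2.2. Optimality system

We call $u\in U$ *stationary* if there is $p\in L^\infty(D)$ with $|p|\le1$ such that, almost everywhere,

$$
\text{(OS)}\qquad
\begin{cases}
\big(\alpha u+S'(u)^*p\big)(c-u)\ge0&\text{for all }c\in[a,b],\\[2pt]
\big(S(u)-y^\delta-\beta p\big)(q-p)\le0&\text{for all }q\in[-1,1].
\end{cases}
$$

The second line says that $p$ is a subgradient of the fitting term at $S(u)$. This is the usual first-order necessary condition; cf. [7, Theorem 2.7 and Remarks 2.6 and 3.1]. Global minimizers exist by (A2).

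**Proposition 2.2.** *If $\alpha u+S'(u)^*p=0$, then for all $h\in L^\infty(\omega)$,*
$$\langle S''(u)(h,h),p\rangle+\alpha\|h\|^2=\alpha\,Q_u(h).$$

*Proof.* The second derivative $z_2$ of the state solves $B_u(z_2,v)=-2\int_\omega hzv$. Thus $S''(u)(h,h)=S'(u)(2h\zeta)$, and
$$\langle S''(u)(h,h),p\rangle=\langle 2h\zeta,S'(u)^*p\rangle=-2\alpha\int_\omega uh\zeta .\qquad∎$$

The identity extends by continuity to $h\in L^2(\omega)$ whenever $S''(u)$ is bounded on $L^2$, as in [7]. So (1.1) is a property of the coefficient $u$ alone. The same form also controls the global behavior of $J$.

**Theorem 2.3.** *Suppose that $Q_u(h)\ge\gamma\|h\|^2$ for all $u\in U$ and $h\in L^2(\omega)$, with some $\gamma\ge0$. Then every stationary point of $(\mathcal P_\beta)$ is a global minimizer, and $S$ maps the set of minimizers onto a convex set. If $\gamma>0$, then* (W) *holds.*

*Proof.* Let $(\bar u,p)$ solve (OS), and let $u\in U$. Put $\rho=y(u)/y(\bar u)$ and $h=(u-\bar u)\rho$, and let $u_t$ be the curve of Lemma 2.1(ii) from $\bar u$ to $u$. Take $c=u(x)$ in (OS), multiply by $\rho>0$ and integrate. Since $S'(\bar u)h=S(u)-S(\bar u)$, this gives
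$$\alpha\langle\bar u,h\rangle+\langle p,S(u)-S(\bar u)\rangle\ge0 .$$
Moreover,
$$\dot u_t=\frac{(u-\bar u)\rho}{(1-t+t\rho)^2},\qquad \int_0^1\frac{(1-t)\rho^2}{(1-t+t\rho)^4}\,dt=\frac{1+2\rho}6 .$$
Taylor's formula for $R(u_t)$ therefore yields

$$
\alpha R(u)-\alpha R(\bar u)+\langle p,S(u)-S(\bar u)\rangle\ge\frac{\alpha\gamma}6\int_\omega(1+2\rho)(u-\bar u)^2 .\tag{2.2}
$$

The left-hand side is at most $J(u)-J(\bar u)$, because $p$ is a subgradient. This proves global optimality, and (W) if $\gamma>0$. Finally, $J$ is convex along every curve of Lemma 2.1(ii), and $S$ is affine along it. Hence the image of the set of minimizers is convex. ∎

**Corollary 2.4.** *Let $\gamma>0$ in Theorem 2.3. For $j=1,2$, let $u_j$ be the solution for data $y_j^\delta$, smoothing parameter $\beta_j\ge0$ and a common $\alpha$. Then*
$$\alpha\gamma\|u_1-u_2\|^2\le2\|y_1^\delta-y_2^\delta\|_{L^1}+\tfrac14|D|\,|\beta_1-\beta_2| .$$

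*Proof.* Add the two instances of (2.2) and use $\rho+1/\rho\ge2$. Together with the second line of (OS), this gives
$$\alpha\gamma\|u_1-u_2\|^2\le-\langle p_1-p_2,S(u_1)-S(u_2)\rangle\le-\langle p_1-p_2,\;y_1^\delta-y_2^\delta+\beta_1p_1-\beta_2p_2\rangle .$$
We have $|p_1-p_2|\le2$. For $\beta_1\ge\beta_2$ we also have
$$-(p_1-p_2)(\beta_1p_1-\beta_2p_2)\le(\beta_1-\beta_2)\,p_1(p_2-p_1)\le\tfrac14(\beta_1-\beta_2).\qquad∎$$

In this case the continuation in $\beta$ follows a single Hölder continuous path, and $\|u_\beta-u_0\|=O(\beta^{1/2})$.

## 3. Nonuniqueness caused by few outliers

We now prove the converse of Theorem 2.3. On the corrupted set the fitting term is affine in the state, with slope $\pm1$. Fine mixtures of salt and pepper can therefore imitate any slope in $[-1,1]$.

**Lemma 3.1.** *Let $A\subset D$ be measurable, let $\mathcal C\subset L^1(A)$ be compact, and let $\varepsilon>0$. There is an $L^2$-continuous map $\tau$ from $\{q\in L^2(A):|q|\le1\}$ to the functions with values $\pm1$ such that*
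$$\int_A\tau(q)=\int_Aq,\qquad\Big|\int_A(\tau(q)-q)\varphi\Big|\le\varepsilon\quad\text{for all }\varphi\in\mathcal C .$$

*Proof.* Partition $A$ into finitely many cells $A_j$, and let $P$ denote averaging over the cells. By compactness, cells of small diameter give $\|\varphi-P\varphi\|_{L^1}\le\varepsilon/2$ on $\mathcal C$. Choose nested sets $A_j(t)\subset A_j$ with $|A_j(t)|=t|A_j|$ for $0\le t\le1$. Let $\tau(q)=1$ on the sets $A_j\big((1+Pq|_{A_j})/2\big)$, and $\tau(q)=-1$ elsewhere. Then $\tau$ is continuous and $P\tau(q)=Pq$. Hence $\int_A(\tau(q)-q)\varphi=\int_A(\tau(q)-q)(\varphi-P\varphi)$, which gives the bound. ∎

**Theorem 3.2.** *Suppose that $Q_{\hat u}(\hat h)<0$ for some $\hat u\in U$ and $\hat h\in L^2(\omega)$, and let $\eta>0$. There is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0]$ there are $u^\dagger\in U$ and $\beta_0>0$ with the following property. For every $\beta\in[0,\beta_0]$ there is an $\eta$-corruption of $S(u^\dagger)$ for which the global minimizers of $(\mathcal P_\beta)$ have a nonconvex image under $S$. In particular,* (N) *holds.*

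*Proof.* We may assume $\eta<\min(|D|,|\omega|)$. By continuity of $Q$, we may also assume that $\hat h$ is bounded and that $a+2\varepsilon\le\hat u\le b-2\varepsilon$ for some $\varepsilon>0$. Put $I(u)=\{a+\varepsilon\le u\le b-\varepsilon\}$. Since $|\omega\setminus I(u)|\le\varepsilon^{-2}\|u-\hat u\|^2$, there is an $L^2$ neighborhood $V$ of $\hat u$ in $U$ such that

$$
|\omega\setminus I(u)|\le\eta/3,\qquad Q_u(\chi_{I(u)}\hat h)<0\qquad\text{for all }u\in V.\tag{3.1}
$$

*Step 1: localization.* Let $\hat y=S(\hat u)$. We claim that there are $M_0,\varepsilon_1>0$ with
$$R(u)+M_0\|S(u)-\hat y\|^2\ge R(\hat u)+3\varepsilon_1\qquad\text{on }U\setminus V .$$
Otherwise there are $u_n\in U\setminus V$ with $S(u_n)\to\hat y$ and $\limsup R(u_n)\le R(\hat u)$. By (A2), $u_n\rightharpoonup\hat u$. The bound on the norms makes the convergence strong, which is a contradiction.

Put $\vartheta=\eta/(3|D|)$ and $M=M_0/\vartheta$. Apply Lemma 3.1 on $D$ to $q=2\vartheta-1$ and the compact family $\{(y-\hat y)^2:y\in K\}$. For a small tolerance, the set $E_0=\{\tau(q)=1\}$ has measure $\eta/3$ and satisfies

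$$
R(u)+M\|S(u)-\hat y\|^2_{L^2(E_0)}\ge R(\hat u)+2\varepsilon_1\qquad\text{on }U\setminus V .\tag{3.2}
$$

Set $\alpha_0=\big(3M(y_{\max}-y_{\min})\big)^{-1}$, and fix $\alpha\in(0,\alpha_0]$.

*Step 2: a reference coefficient.* Lemma 3.1 with $q=0$ provides $\sigma:D\setminus E_0\to\{\pm1\}$ such that $|\int_{D\setminus E_0}\sigma y|\le\alpha\varepsilon_1/2$ for all $y\in K$. Let $\bar u$ minimize
$$\alpha R(u)+\alpha M\|S(u)-\hat y\|^2_{L^2(E_0)}+\int_{D\setminus E_0}\sigma S(u)$$
over $U$. Comparison with $\hat u$ and (3.2) show that $\bar u\in V$. Put $\bar y=S(\bar u)$, $\bar q=2\alpha M(\bar y-\hat y)$ and
$$L(u)=\alpha R(u)+\int_{D\setminus E_0}\sigma S(u)+\int_{E_0}\bar q\,S(u).$$
Expanding the square around $\bar y$ turns the minimality of $\bar u$ into

$$
L(u)+\alpha M\|S(u)-\bar y\|^2_{L^2(E_0)}\ge L(\bar u)\qquad\text{for all }u\in U .\tag{3.3}
$$

*Step 3: the data outside $E_0$.* Let $I=I(\bar u)$, and extend $\sigma$ by zero to $E_0$. By (A3) we can approximate $\sigma$ by a function $\xi=S'(\bar u)k$, with $k$ bounded and zero outside $I$. In view of (3.1), a sufficiently good approximation gives $|E|\le\eta$ for
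$$E=E_0\cup\{x\in D\setminus E_0:\ \sigma\xi<1/2\}.$$
For small $s\in(0,s_0]$, Lemma 2.1(i) provides $u^\dagger\in U$ with $S(u^\dagger)=\bar y-s\xi$.

Set $y^\delta=S(u^\dagger)$ on $D\setminus E$. On $E\setminus E_0$, set $y^\delta=y_{\min}$ where $\sigma=1$ and $y^\delta=y_{\max}$ where $\sigma=-1$. Then
$$\sigma(\bar y-y^\delta)\ge s/2\qquad\text{on }D\setminus E_0 .$$
Let $\beta_0=s/4$, and fix $\beta\in[0,\beta_0]$.

Next, apply Lemma 2.1(i) at $\bar u$ with $h=\chi_I\hat h$ and small values $\pm t$. By (3.1) we obtain $u_\pm\in U$ with
$$S(u_+)+S(u_-)=2\bar y,\qquad|S(u_\pm)-\bar y|\le s/4,\qquad R(u_+)+R(u_-)<2R(\bar u).$$
Define
$$F(u)=\alpha R(u)+\int_{D\setminus E_0}\Big(|S(u)-y^\delta|_\beta+\sigma y^\delta+\frac\beta2\Big)+\int_{E_0}\bar q\,S(u).$$
We have $|t|_\beta\ge\sigma t-\beta/2$, with equality if $\sigma t\ge\beta$. Hence $F\ge L$ on $U$, and $F(u_\pm)=L(u_\pm)$. Moreover $L(u_+)+L(u_-)<2L(\bar u)$. So (3.3) yields $\varepsilon_2>0$ such that

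$$
F(u)+\alpha M\|S(u)-\bar y\|^2_{L^2(E_0)}\ge\frac{F(u_+)+F(u_-)}2+3\varepsilon_2\qquad\text{for all }u\in U .\tag{3.4}
$$

*Step 4: the data on $E_0$.* For $y\in K$, put $q_y=\bar q+\alpha M(y-\bar y)$ on $E_0$. The choice of $\alpha_0$ gives $|q_y|\le1$. Take $\tau$ from Lemma 3.1 with $A=E_0$, $\mathcal C=K|_{E_0}$ and tolerance $\varepsilon_2$. Complete the data on $E_0$ by $y_{\min}$ where $\tau(q_y)=1$ and by $y_{\max}$ elsewhere. For each $y\in K$ this is an $\eta$-corruption of $S(u^\dagger)$. Up to an additive constant, the corresponding functional $J$ is
$$F(u)+\int_{E_0}\big(\tau(q_y)-\bar q\big)S(u).$$

Let $\Psi(y)\subset K$ be the image under $S$ of its set of minimizers. By (A2), weak compactness of $U$ and continuity of $\tau$, the map $\Psi$ has nonempty values and a closed graph.

Suppose that all its values were convex. Since $K$ is compact and convex, the Kakutani–Fan–Glicksberg theorem [8] would give a fixed point $y^*=S(u^*)\in\Psi(y^*)$. Comparing $u^*$ with $u_\pm$ and replacing $\tau(q_{y^*})$ by $q_{y^*}$, we would obtain
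$$F(u^*)+\alpha M\int_{E_0}(y^*-\bar y)\big(y^*-S(u_\pm)\big)\le F(u_\pm)+2\varepsilon_2 .$$
The average of these two inequalities contradicts (3.4). Hence some $\Psi(y)$ is not convex. ∎

By Theorems 2.3 and 3.2, the set of optimal observations is convex for all data and parameters *if and only if* $Q_u\ge0$ for all $u\in U$.

**Remark 3.3.** Property (N) has no analogue for $L^2$ fitting in the potential problem. Young's inequality gives
$$Q_u(h)\ge\tfrac12\|h\|^2-2(b/m_0)^2\|z\|^2 .$$
If $\alpha\le m_0^2/(2b^2)$, the functional $\frac12\|S(u)-y^\delta\|^2+\alpha R(u)$ is therefore strictly convex along the nonconstant curves of Lemma 2.1. It then has one minimizer for all data, whatever the contrast. The $L^1$ term lacks the curvature that makes this work.

## 4. Contrast thresholds

It remains to determine the sign of $Q_u$. Our lower bounds rest on the following pointwise inequality. If $G=n-(u-r/2)^2>0$, then minimizing over $\zeta$ gives

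$$
h^2-(2u-r)h\zeta+n\zeta^2\ge\frac{G}{G+(u-r/2)^2}\,h^2 .\tag{4.1}
$$

All our negative directions come from one family. For $\theta\in\mathbb R$, put $h_\theta=(\theta u-1)/y(u)$. Then (1.2) is solved by $z=w(u)-\theta$, and so

$$
Q_u(h_\theta)=\int_\omega\frac{(1-\theta u)\big(1+2u\,w(u)-3\theta u\big)}{y(u)^2}.\tag{4.2}
$$

We will also use the harmonic mean $m=2ab/(a+b)$. If $u$ takes only the values $a$ and $b$, then $u^2=(a+b)u-ab$. If in addition $u$ has mean $m$, then $u^2$ has mean $ab$. Finally,

$$
1-\frac{ab}{4m^2}=1-\frac{(1+\kappa)^2}{16\kappa}<0\iff\kappa>\kappa_0 .\tag{4.3}
$$

### 4.1. General sources

The first criterion can be read off from a computed coefficient and its state.

**Proposition 4.1.** *Let $u\in U$ and $y=y(u)$. Suppose that $\operatorname{ess\,sup}_\omega(u/y^2)\le k\operatorname{ess\,inf}_\omega(u/y^2)$ with $1\le k<\kappa_0$. Then*
$$Q_u(h)\ge\gamma_k\|h\|^2,\qquad\gamma_k=2-\tfrac12\big(k^{1/2}+k^{-1/2}\big)>0 .$$

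*Proof.* Choose a constant $\lambda>0$ such that $r=\lambda y^2$ satisfies $2k^{-1/2}\le r/u\le2k^{1/2}$. Testing (1.2) with $\lambda z$ gives
$$\int_\omega r\zeta(h+u\zeta)=-\lambda\int_\Omega|\nabla z|^2\le0 .$$
Add this to (2.1) and apply (4.1) with $n=ru$. The resulting factor of $h^2$ is
$$1-\frac{(u-r/2)^2}{ru}=2-\frac ur-\frac r{4u}\ge\gamma_k .$$
It is positive because $\kappa_0^{1/2}=2+\sqrt3$. ∎

For example, in the potential problem with $0<f_0\le f\le f_1$ we have $f_0/b\le y\le f_1/a$. So (W) holds whenever $\kappa^3(f_1/f_0)^2<\kappa_0$.

**Proposition 4.2.** *Fix the geometry, a bounded source $f\ge0$ with $f\neq0$, and $\kappa$. If $\kappa<\kappa_0$, then $Q_u$ is uniformly coercive on $U$ for all small $b$. If $\kappa>\kappa_0$, then for all small $b$ some $Q_u$ takes a negative value.*

*Proof.* Regard the state equation as a Neumann problem with data $f$ and $-uy$. Estimate (A.1) gives
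$$\operatorname{osc}y\le C\big(\|f\|_{L^\infty}+b\sup y\big).$$
Testing with $v=1$ gives $b|\omega|\sup y\ge\int_Df$. Hence $y/\sup y=1+O(b)$, uniformly in $x$ and $u$. The same argument applies to $w(u)$.

If $\kappa<\kappa_0$, Proposition 4.1 applies for small $b$ with any fixed $k\in(\kappa,\kappa_0)$.

If $\kappa>\kappa_0$, let $u$ take the values $a,b$ and have mean $m$. Since $\int_\omega u\,w(u)=|\omega|$, we have $m\,w(u)=1+O(b)$. With $\theta=1/(2m)$, formula (4.2) gives
$$(\sup y)^2\,Q_u(h_\theta)=\int_\omega\Big(1-\frac{u^2}{4m^2}\Big)+O(b).$$
This is negative for small $b$ by (4.3). ∎

### 4.2. Uniform sources

For uniform sources and arbitrary $b$, Proposition 4.1 only guarantees coercivity for $\kappa<\kappa_0^{1/3}\approx2.4$. To go further, we let the multiplier depend on the state and use the state equation as well. The next lemma is proved in Appendix B.

**Lemma 4.3.** *There are continuous, piecewise smooth functions $\lambda>0$ and $\mu$ on $(1,11]$ such that*

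$$
\lambda\mu'\ge(\mu+\lambda'/2)^2\tag{4.4}
$$

*away from two points, $r(y)=y^2\lambda(y)$ is bounded, and*

$$
G(u,y):=-u^2+2u\,r(y)-\tfrac14r(y)^2+y^2\mu(y)(uy-1)\tag{4.5}
$$

*has a positive infimum $G_0$ on $[1/11,1]\times(1,11]$.*

**Theorem 4.4.** *There is an absolute constant $\gamma>0$ such that, if the source is uniform and $\kappa\le11$, then $Q_u(h)\ge\gamma\|h\|^2$ for all $u\in U$ and $h\in L^2(\omega)$.*

*Proof.* The form $Q_u$ depends on the state only through its values on $\omega$, and it does not change if the state is multiplied by a positive constant. We may therefore take $y=w(u)$. After replacing $(u,h,y,z)$ by $(u/b,h/b,by,bz)$, we have $1/11\le u\le1$ and
$$\frac1b\int_\Omega\nabla y\cdot\nabla v=\int_\omega(1-uy)v,\qquad\frac1b\int_\Omega\nabla z\cdot\nabla v=-\int_\omega(hy+uz)v .$$

By continuity of $Q$, it suffices to treat bounded $h$ and $\operatorname{ess\,sup}u<1$. By (A1), $z$ is then bounded and $y$ takes values in a compact subset of $(1,11]$. Thus $\mu(y)z^2$ and $\lambda(y)z$ belong to $H^1(\Omega)$. Test the first equation with the former and the second with the latter, and add:

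$$
\begin{aligned}
&\int_\omega\Big(y^2\mu\,(1-uy)\zeta^2-r\zeta(h+u\zeta)\Big)\\
&\qquad=\frac1b\int_\Omega\Big(\mu'z^2|\nabla y|^2+(2\mu+\lambda')\,z\nabla y\cdot\nabla z+\lambda|\nabla z|^2\Big)\ge0 .
\end{aligned}
$$

The sign follows from (4.4). The two exceptional points do not matter, since $\nabla y=0$ almost everywhere on a level set of $y$.

Subtracting this nonnegative quantity from (2.1) gives
$$Q_u(h)\ge\int_\omega\Big(h^2-(2u-r)h\zeta+\big(ru+y^2\mu\,(uy-1)\big)\zeta^2\Big).$$
For this integrand, the quantity $G$ in (4.1) is exactly (4.5). The claim follows with
$$\gamma=\frac{G_0}{G_0+(1+\sup r)^2}.\qquad∎$$

**Remark 4.5.** In [7] no upper bound on $u$ is imposed. For a uniform source, consider any positive solution of the unconstrained system (OS$_\beta$) there with $\operatorname{ess\,sup}u\le11\operatorname{ess\,inf}u$. By Proposition 2.2 and Theorem 4.4, it satisfies (1.1) with $\gamma'=\alpha\gamma$, for every $\beta>0$. This verifies the second-order hypothesis of the SSN convergence theorem [7, Theorem 3.4]. By Theorem 2.3, such a solution is also the only stationary point, and the global minimizer, in each box of contrast 11 that contains it. The true potentials in the experiments of [7] have contrast 2.

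### 4.3. Examples with negative directions

**Proposition 4.6.** *If the source is uniform and $\kappa>\kappa_0$, then $Q_u$ takes a negative value for some $u\in U$.*

*Proof.* Normalize $g=1$. Choose $u_n$ with values in $\{a,b\}$ such that $u_n\rightharpoonup m$. Then $u_n^2\rightharpoonup ab$. By (A2), $y(u_n)=w(u_n)\to1/m$ in $L^2(\omega)$, with values in $[1/b,1/a]$. For $\theta=1/(2m)$, the right-hand side of (4.2) therefore tends to $|\omega|(m^2-ab/4)$. This is negative by (4.3). ∎

On a domain with a narrow neck, convexity is lost at a smaller contrast.

**Proposition 4.7.** *Let $\kappa\ge12$ and $d\ge2$. There is a Lipschitz domain on which, for the potential problem with $f=1$, $Q_u$ takes a negative value for some $u\in U$.*

*Proof.* It suffices to treat $d=2$, since one can take the product with a cube. Let $\Omega_\varepsilon$ be the interior of the union of
$$D_1=[-1,0]\times[0,1],\qquad N=[0,1]\times[0,\varepsilon^2/5],\qquad D_2=[1,17/5]\times[0,1],$$
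and take $\Omega=\varepsilon b^{-1/2}\Omega_\varepsilon$. After rescaling $x$, $u$ and $y$, the state equation becomes $-\varepsilon^{-2}\Delta y+uy=1$ on $\Omega_\varepsilon$. All values $u\in[1/12,1]$ are admissible, and (4.2) holds with $w=y$ up to a positive factor.

Put $u=1$ on $D_1\cup N$ and $u=1/12$ on $D_2$. Let $y^\circ$ equal $2$ on $D_1$, $2+5x_1$ on $N$, and $7$ on $D_2$. Write $\Sigma_j=N\cap D_j$, and let $v_A$ denote the mean of $v$ over $A$. For $v\in H^1(\Omega_\varepsilon)$,

$$
\varepsilon^{-2}\!\int\nabla y^\circ\cdot\nabla v+\int(uy^\circ-1)v=(v_{\Sigma_2}-v_{D_2})-(v_{\Sigma_1}-v_{D_1})+\int_N(y^\circ-1)v .
$$

The trace and Poincaré inequalities on the fixed rectangles give
$$|v_{\Sigma_j}-v_{D_j}|\le|\Sigma_j|^{-1/4}\|v-v_{D_j}\|_{L^4(\partial D_j)}\le C\varepsilon^{-1/2}\|\nabla v\| .$$
So the residual is at most $C\varepsilon^{1/2}(\varepsilon^{-1}\|\nabla v\|+\|v\|)$ in absolute value. Taking $v=y^\circ-y$ yields $\|y-y^\circ\|=O(\varepsilon^{1/2})$.

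Now choose $\theta=4/3$. Since $1\le y\le12$ and $|N|\to0$, the integral in (4.2) converges as $\varepsilon\to0$ to

$$
\frac{(-\frac13)(1+4-4)}{4}+\frac{12}5\cdot\frac{\frac89\,(1+\frac76-\frac13)}{49}=-\frac1{12}+\frac{176}{2205}=-\frac{31}{8820}<0 .\qquad∎
$$

*Proof of Theorem 1.1.* Part (i) follows from Theorems 4.4 and 2.3. Parts (ii) and (iii) follow from Theorem 3.2 together with Propositions 4.7 and 4.6, respectively. Part (iv) follows from Proposition 4.2 and Theorems 2.3 and 3.2. ∎

## 5. Conclusion

For the potential and Robin problems with a positive state, the worst-case effect of outliers on uniqueness is governed by the form $Q_u$. For uniform sources and contrast at most 11, the nonlinear $L^1$ problem is convex in the state, and every solution of its optimality system is the global minimizer. When $Q_u$ is indefinite, uniqueness can fail however small the corrupted set is.

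The best contrast bound valid for all domains and uniform sources lies between 11 and 12; we have not determined its exact value. In Theorem 3.2 both the true coefficient and the outliers are constructed, and they depend on $\alpha$ and $\eta$. The theorem does not say how likely nonuniqueness is under random noise. The diffusion coefficient problem of [7], with its $H^1$ penalty, is not covered by our argument.

## Appendix A. Properties of the model problems

We use two published results.

First, weak solutions of the Neumann and Robin problems above with bounded data are bounded. Their $L^\infty$ norm is controlled by their $L^2$ norm and the $L^\infty$ norms of the data [18]. Suppose that $\int_\Omega\nabla y\cdot\nabla v=\int_Dk_1v+\int_\omega k_2v$ for all $v$. Applying the estimate to $y$ minus its mean, and using the Poincaré inequality, gives

$$
\operatorname{osc}y\le C\big(\|k_1\|_{L^\infty}+\|k_2\|_{L^\infty}\big).\tag{A.1}
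$$

Second, let $\Omega\subset\mathbb R^2$ be bounded, simply connected and Lipschitz, and let $\psi\in H^1(\Omega)$ be harmonic with $\partial_n\psi\in L^2(\Gamma)$. If $\psi$ and $\partial_n\psi$ both vanish on a subset of $\Gamma$ of positive length, then $\psi=0$ [3, Theorem 4.2].

*Property* (A1). The forms $B_u$ are uniformly coercive on $H^1(\Omega)$. Testing with positive parts gives the comparison principle, and hence the stated inequalities. Boundedness is the first result above.

*Property* (A2). The states are bounded in $H^1(\Omega)$, which maps compactly into $L^2(\omega)$ and $L^2(D)$. We can therefore pass to the limit in the weak formulation. If $S(u_1)=S(u_2)$, then $y(u_1)=y(u_2)$ in $\Omega$; in the Robin case this follows from [3]. Thus $(u_1-u_2)y(u_1)=0$ on $\omega$, and $u_1=u_2$.

*Property* (A3). Let $q$ be orthogonal to the functions in question. In the potential case, extend $q$ by zero outside $I$. Let $\psi$ solve $B_u(\psi,v)=\int_Dqv$ for all $v$. Then $\langle q,S'(u)h\rangle=-\int_\omega hy\psi$, so $\psi=0$ on $I$.

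In the potential case, $\psi\in H^2_{\rm loc}(\Omega)$. Hence $\Delta\psi=0$ almost everywhere on $I$, and $q=0$. In the Robin case we also have $\partial_n\psi=-u\psi=0$ on $I$. Hence $\psi=0$ by [3], and again $q=0$.

*Continuity of $Q$.* Let $u_n\to u$ in $U$ and $h_n\to h$ in $L^2(\omega)$. The states are uniformly bounded above and below on $\omega$, and they converge in $L^2(\omega)$. Therefore $h_ny(u_n)$ and $u_nh_n/y(u_n)$ converge in $L^2(\omega)$. The argument for (A2) then gives $z(u_n,h_n)\to z(u,h)$ in $L^2(\omega)$, and so $Q_{u_n}(h_n)\to Q_u(h)$.

## Appendix B. Proof of Lemma 4.3

Let $r_0=125/108$ and $W=95/108$, and define $\lambda$ and $\mu$ as follows.

| Range | $\lambda(y)$ | $\mu(y)$ |
|---|---|---|
| $1<y\le\frac53$ | $\dfrac{r_0}{y^2}$ | $-\dfrac{W}{y^2(y-1)}$ |
| $\frac53\le y\le\frac{15}2$ | $\dfrac{10-y}{12(4y-5)}$ | $\dfrac{8y-45}{24(4y-5)^2}$ |
| $\frac{15}2\le y\le11$ | $\dfrac{35-3y}{1500}$ | $\dfrac1{1000}$ |

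The pieces match: $(\lambda,\mu)=(\frac5{12},-\frac{19}{40})$ at $y=\frac53$, and $(\lambda,\mu)=(\frac1{120},\frac1{1000})$ at $y=\frac{15}2$. Clearly $\lambda>0$, and $r$ is bounded. Since $G$ is concave in $u$, it suffices to bound it from below at $u=1$ and $u=1/11$. On the two compact ranges, strict positivity is enough.

### B.1. The range $1<y\le5/3$

A direct computation gives
$$\lambda\mu'-(\mu+\lambda'/2)^2=\frac{W(r_0-W)y^2-r_0^2(y-1)^2}{y^6(y-1)^2}.$$
This is positive, because $(1-1/y)^2\le\frac4{25}<\frac{114}{625}=W(r_0-W)/r_0^2$.

Next,
$$G(1,y)=2r_0-1-r_0^2/4-W>0.1 .$$
Since $1-y/11\ge y-1$ on this range, we also have
$$G(\tfrac1{11},y)\ge W-r_0^2/4-\tfrac1{121}>0.5 .$$

### B.2. The range $5/3\le y\le15/2$

Put $s=4y-5$. Then $\mu+\lambda'/2=-4\lambda/s$ and $\mu'=16\lambda/s^2$, so (4.4) holds with equality. Moreover,

$$
\begin{aligned}
576s^2G(u,y)={}&-y^6+20y^5-100y^4-192y^3+1080y^2\\
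&+u\,(-192y^4+3240y^3-4800y^2)-576u^2s^2 .
\end{aligned}
$$

For $u=1$ and $t=y-2\in[-\frac13,\frac{11}2]$, the right-hand side equals
$$224-64t-296t^2+t^3k(t),\qquad k(t)=1352-152t+t^2(8-t),$$
and $516\le k(t)\le1404$. For $t\le0$ it is at least $224-33-52>0$. For $t\ge0$ it is at least $224-64t-296t^2+516t^3$. This cubic is positive on $[0,\frac23]$, where its first three terms already have a positive sum, and it is increasing for $t\ge\frac23$.

For $u=1/11$, the right-hand side multiplied by 121 equals
$$-121y^6+2420y^5-14212y^4+12408y^3+68664y^2+23040y-14400 .$$
This polynomial can be written as
$$64(15-2y)(22y-15)+y^2\Big[2+22(10y-63)^2+11(y-6)^2\big(136-11(y-4)^2\big)\Big].$$
On the present range $|y-4|\le\frac72$, so $11(y-4)^2<136$. Every term is therefore nonnegative, and the sum is at least $2y^2$.

### B.3. The range $15/2\le y\le11$

Both sides of (4.4) vanish. The function $r=y^2(35-3y)/1500$ increases up to $y=70/9$ and then decreases. Evaluating it there and at the endpoints gives $0.16<r<0.48$.

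The function $y^2(137-9y)$ also first increases and then decreases, so its minimum is attained at an endpoint. Thus
$$G(1,y)=\frac{y^2(137-9y)}{3000}-1-\frac{r^2}4>1.3-1-0.06>0 .$$

Finally, $y^2(11-y)/11000\le r/25$ on this range. Hence
$$G(\tfrac1{11},y)\ge-\frac1{121}+\frac{39}{275}\,r-\frac{r^2}4 .$$
The right-hand side is concave in $r$, and it exceeds $0.002$ at both $r=0.16$ and $r=0.48$. This completes the proof. ∎
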